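# The critical power of the partial p-th power Lagrangian for nonconvex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Luo [Optimization 61 (2012)] gave conditions under which the partial $p$-th power Lagrangian of a quadratic program with box and linear inequality constraints has a global saddle point for all large $p$. We ask for which $p$ such a saddle point makes the program easy to solve. As in their work, the constraint functions are nonnegative on the box and the saddle point lies in its interior. Let $p_c\approx 3.3075$ be the root greater than 3 of $(p-2)^2+2(p-1)^{1-p}=2$. If the data are rational and a saddle point of this kind exists for some $p\le p_c$, then an exact global solution can be found in polynomial time. For each fixed $p>p_c$ this is impossible, unless every problem in NP has a randomized quasi-polynomial algorithm.

**Keywords:** nonconvex quadratic programming; $p$-th power Lagrangian; saddle points; computational complexity

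**AMS Subject Classifications:** 90C20; 90C26; 90C46; 90C60

## 1. Introduction

Consider the quadratic program

$$
\text{(CQP)}\qquad \min\ f(x)=\tfrac12x^TQx+q^Tx\quad\text{s.t. }\ \alpha_i^Tx\le b_i,\ \ i=1,\dots,m,\quad x\in X=[l,u],
$$

where the data are rational, $Q$ is a symmetric $n\times n$ matrix, and $l<u$ in $\mathbb R^n$. Throughout, $b_i>0$ and $\alpha_i^Tx\ge0$ on $X$ for each $i$.

Li [10] showed that raising the objective and the constraints of a nonconvex problem to a power can create a saddle point. Xu [19] raised only the constraints. For (CQP) this gives the partial $p$-th power Lagrangian

$$
L(x,\mu,p)=f(x)+\sum_{i=1}^m\mu_i\big[(\alpha_i^Tx)^p-b_i^p\big],\qquad p>0 .
$$

A pair $(x^*,\mu^*)\in X\times\mathbb R^m_+$ is a global saddle point if

$$
L(x^*,\mu,p)\le L(x^*,\mu^*,p)\le L(x,\mu^*,p)\qquad\forall x\in X,\ \mu\in\mathbb R^m_+ .\tag{1}
$$

Li and Sun [11] obtained global saddle points for large $p$ under second-order, separation, compactness and uniqueness conditions. Wu and Luo [18] weakened the last two. They applied their theorem to (CQP) with $x^*\in\operatorname{int}X$, and commented on the difficulty of saying how large $p$ must be. Necessary and sufficient conditions for global saddle points of broad classes of nonlinear Lagrangians were given later in [7,17].

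These existence results do not say whether a saddle point helps to solve the problem, since minimizing $L$ is itself a nonconvex task. For $p=2$, an interior minimizer forces $L(\cdot,\mu^*,2)$ to be convex. Larger powers admit more problems and certify less. Up to which power does an interior global saddle point make (CQP) tractable?

This article shows that the answer, under a standard complexity assumption, is the unique root $p_c\approx3.3075$ in $[3,\infty)$ of

$$
\chi(p):=(p-2)^2+2(p-1)^{1-p}-2=0 .\tag{2}
$$

Theorem 2.4 gives a polynomial algorithm for $p\le p_c$. Theorem 2.6 excludes one for each fixed $p>p_c$, unless NP has randomized quasi-polynomial algorithms.

The closest algorithmic results we know are of two kinds. The first concerns exact semidefinite relaxations; see, for example, [6]. The second concerns cutting plane methods for star-convex functions [9], and for quasar-convex functions and problems satisfying the Minty condition [1]. Section 3 shows that, for $3<p\le p_c$, there can be nonglobal local minimizers and the natural semidefinite relaxation can have a gap. Our algorithm takes its cuts from a particular mixture of the objective and its relaxation. As in [1], the ellipsoid method uses cuts that are guaranteed to be valid only until a solution has been met.

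Hardness of approximation for general quadratic programs is known [4,5], but our hard instances must also satisfy (1) at a prescribed power. To build them we borrow multilinear extensions and their correction along lines [2,3], the local distributions of Sherali and Adams [13], and the isolation theorem of [15].

## 2. Main results

Let $F$ be the feasible set of (CQP) and $f^*$ its optimal value. Dividing a constraint by $b_i$ only rescales its multiplier, so we take $b_i=1$. We study the following assumption at a power $p>0$.

**Assumption 2.1** $L(\cdot,\cdot,p)$ has a global saddle point $(x^*,\mu^*)$ with $x^*\in\operatorname{int}X$.

Interiority cannot be dropped. Every box-constrained quadratic program, supplied with a redundant inequality, satisfies (1) with $\mu^*=0$.

Define

$$
\rho(t)=\frac{(1+t)^p-1}{p}-t,\qquad t\ge-1 .
$$

**Lemma 2.2** *Let $x^*\in\operatorname{int}X$, $\mu^*\in\mathbb R^m_+$, $\lambda=p\mu^*$ and $J=\{i:\lambda_i>0\}$. Then (1) holds if and only if*

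$$
x^*\in F,\qquad \alpha_i^Tx^*=1\ \ (i\in J),\qquad \nabla f(x^*)+\sum_{i\in J}\lambda_i\alpha_i=0,\tag{3}
$$

$$
\tfrac12d^TQd+\sum_{i\in J}\lambda_i\rho(\alpha_i^Td)\ge0\qquad\text{whenever }x^*+d\in X .\tag{4}
$$

*In that case $x^*$ solves (CQP), Assumption 2.1 holds at every larger power, and*

$$
H:=Q+(p-1)\sum_{i\in J}\lambda_i\alpha_i\alpha_i^T\succeq0 .\tag{5}
$$

**Proof** The first inequality of (1) is equivalent to feasibility and complementarity. The second forces $\nabla_xL(x^*,\mu^*,p)=0$. Under (3), the left side of (4) equals $L(x^*+d,\mu^*,p)-f(x^*)$. This proves the equivalence. It also gives (5), since $H$ is the Hessian at $d=0$. Optimality follows from

$$
f(x)\ge L(x,\mu^*,p)\ge f(x^*)\qquad\forall x\in F .\tag{6}
$$

Finally, $\rho(t)=\int_1^{1+t}s^{p-1}ds-t$ is nondecreasing in $p$. So (3) and (4) persist, with the same $\lambda$, when $p$ grows. ∎

Let $p\ge3$. Then $\rho$ is convex and nonnegative, and

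$$
\frac{\rho(t)}{t^2}=(p-1)\int_0^1(1-s)(1+st)^{p-2}ds\tag{7}
$$

is nondecreasing in $t$. This ratio equals $1-1/p$ at $t=-1$ and tends to $(p-1)/2$ as $t\to0$. The function

$$
r(\xi)=\frac{\rho(-\xi)}{\xi}=1-\int_0^1(1-s\xi)^{p-1}ds,\qquad r(0)=0,
$$

is concave on $[0,1]$, with values in $[0,1]$. Direct substitution gives

$$
2r(\xi_p)-1=\frac{\chi(p)}{p(p-2)},\qquad\text{where }\ \xi_p=1-\frac1{p-1}.\tag{8}
$$

Also $\chi(3)=-1/2$. Since $1+\ln(p-1)\le p-1$, we have $\chi'(p)\ge2(p-2)-2(p-1)^{2-p}\ge1$. Thus $p_c$ is well defined, and $\chi(p)>0$ for $p>p_c$.

We use the following known results.

**Theorem 2.3**

(a) [16] *A rational quadratic program that has a global solution has one of polynomial encoding length.*

(b) [8, Theorem 6.4.1] *Suppose that a nonempty rational polyhedron is given by its ambient dimension, a bound on the encoding length of each defining inequality, and a strong separation oracle. Then a point of it can be found in oracle-polynomial time.*

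(c) (Hoffman's bound; see [12, Theorem 10.5]) *Let $A$ have $n$ columns and entries in $\{0,\pm1\}$, let $\{y:Ay\le b\}$ be nonempty, and let $\epsilon\ge0$. If $Ax\le b+\epsilon\mathbf 1$, then $x$ is within $\ell_\infty$-distance $(n+1)!\,\epsilon$ of this set.*

(d) [15] *There is a randomized polynomial reduction from SAT to 3-SAT that preserves unsatisfiability and, with at least inverse polynomial probability, maps a satisfiable formula to one with exactly one satisfying assignment.*

We first treat powers up to $p_c$.

**Theorem 2.4** *There is a deterministic polynomial-time algorithm that returns an exact global solution of (CQP) whenever Assumption 2.1 holds for some $p\le p_c$. Neither $p$ nor $\mu^*$ is part of the input.*

**Proof** By Lemma 2.2 we may take $p=p_c$.

**Claim 2.1** *The point $x^*$ can be chosen rational, of polynomial encoding length.*

Let $x=x^*+d$ be any global solution. Equality holds in (6), so $\alpha_i^Td=0$ for $i\in J$, and $(x,\mu^*)$ is also a saddle point. By (3), $\nabla f(x^*)^Td=0$, whence $d^THd=d^TQd=0$. By (5), $Qd=Hd=0$. Conversely, a feasible point $x^*+d$ with $Qd=0$ and $\alpha_i^Td=0$ for $i\in J$ is optimal.

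Take $\bar x$ from Theorem 2.3(a). The solution set is then the polytope

$$
\{x\in F:\ Qx=Q\bar x,\ \ \alpha_i^Tx=1\ (i\in J)\}.
$$

The barycentre of a maximal affinely independent set of its vertices has polynomial encoding length and lies in its relative interior. The polytope is contained in $X$ and meets $\operatorname{int}X$, so this barycentre lies in $\operatorname{int}X$. This proves the claim.

Consequently we can compute, from the size of the data alone, a rational $\tau\in(0,1/2)$ of polynomial length such that

$$
x^*\in X':=[\,l+\tau(u-l),\ u-\tau(u-l)\,].
$$

Put $\kappa=1+\tau$ and $\beta_i=\max_{x\in X'}(1-\alpha_i^Tx)$. For $x\in X'$ we have $x^*+\kappa(x-x^*)\in X$. Since the constraint functions are nonnegative on $X$, it follows that

$$
\beta_i\le1/\kappa\qquad(i\in J).\tag{9}
$$

**Claim 2.2** *In polynomial time one can compute a rational $\theta\in[0,1]$ such that*

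$$
\psi_\theta(\xi):=(1+\theta)r(\xi)+(1-\theta)\tfrac{p-1}{2}(1-\xi)<\kappa\qquad\forall\xi\in[0,1].
$$

Let $\sigma=((p-2)^2-1)/(p-2)$. By (2), $1<(p-2)^2<2$, so $0<\sigma<1$. By (8), $r(\xi_p)=1/2$. From $(\xi r(\xi))'=1-(1-\xi)^{p-1}$ and (2) we get $r'(\xi_p)=\sigma(p-1)/2$.

Put $\theta_c=(1-\sigma)/(1+\sigma)\approx0.296$. Then $\psi_{\theta_c}(\xi_p)=1$ and $\psi_{\theta_c}'(\xi_p)=0$. By concavity, $\psi_{\theta_c}\le1$ on $[0,1]$. Since $|\partial\psi_\theta/\partial\theta|<2$, any $\theta\in[0,1]$ within $\tau/2$ of $\theta_c$ will do. As $\chi'\ge1$, bisection yields $p_c$, and hence $\theta_c$, to this precision in polynomial time. This proves the claim.

For $y\in\mathbb R^n$ and a symmetric matrix $Z$, write $Y=Z-yy^T$ and $v_i=1-\alpha_i^Ty$. Let $R$ be the set of pairs $(y,Z)$ with

$$
y\in F\cap X',\qquad Y\succeq0,\qquad \alpha_i^TY\alpha_i\le v_i(\beta_i-v_i)\quad(i=1,\dots,m).
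$$

The last inequalities are linear in $(y,Z)$, because the terms $(\alpha_i^Ty)^2$ cancel. The point $\omega^*=(x^*,x^*x^{*T})$ belongs to $R$. Define the linear functional

$$
\Lambda_y(x,Z')=(q+\theta Qy)^Tx+\tfrac{1-\theta}{2}\langle Q,Z'\rangle .
$$

**Claim 2.3** *If $(y,Z)\in R$ and $f(y)>f^*$, then $\Lambda_y(y,Z)>\Lambda_y(\omega^*)$.*

With $d=y-x^*$, expansion gives

$$
\Delta:=\Lambda_y(y,Z)-\Lambda_y(\omega^*)=\nabla f(x^*)^Td+\tfrac{1+\theta}{2}d^TQd+\tfrac{1-\theta}{2}\langle Q,Y\rangle .
$$

For $i\in J$ put $\xi_i=\kappa v_i$, which lies in $[0,1]$ by (9). We use (3), then (4) at $\kappa d$, and then (5) with (9), to obtain

$$
\begin{aligned}
\nabla f(x^*)^Td&=\kappa^{-1}\sum_{i\in J}\lambda_i\xi_i,\\
\tfrac12d^TQd&\ge-\kappa^{-2}\sum_{i\in J}\lambda_i\xi_i\,r(\xi_i),\\
\tfrac12\langle Q,Y\rangle&\ge-\kappa^{-2}\,\tfrac{p-1}{2}\sum_{i\in J}\lambda_i\xi_i(1-\xi_i).
\end{aligned}\tag{10}
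$$

Therefore

$$
\Delta\ge\kappa^{-2}\sum_{i\in J}\lambda_i\xi_i\,[\kappa-\psi_\theta(\xi_i)].
$$

Suppose that $\Delta\le0$. By Claim 2.2, $\xi_i=0$ for all $i\in J$. By (10), the three terms of $\Delta$ are then nonnegative, so they all vanish. Hence $f(y)=f^*$, a contradiction. This proves the claim.

We now run the algorithm of Theorem 2.3(b) for the one-point polyhedron $\{\omega^*\}$, with the size bound from Claim 2.1. A query $(y,Z)$ is answered as follows.

1. If a linear constraint of $R$ is violated, return it.
2. Otherwise, if $Y\not\succeq0$, find a rational $\zeta$ with $\zeta^TY\zeta<0$ by symmetric Gaussian elimination. Return the inequality $\zeta^TZ'\zeta-2(\zeta^Ty)(\zeta^Tx)+(\zeta^Ty)^2\ge0$ in the variables $(x,Z')$. It holds at $\omega^*$ and fails at the query.
3. Otherwise, record $y$ and return $\Lambda_y$.

Each answer takes polynomial time. We stop the run at the polynomial time bound that holds for a correct oracle. If the run outputs a pair with feasible first component, we record that component too.

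By Claim 2.3, every answer strictly separates the query from $\omega^*$ as long as no optimal $y$ has been recorded. So either an optimal $y$ is recorded within the time bound, or all answers are correct and the run outputs $\omega^*$. In both cases the best recorded point solves (CQP). ∎

**Remark 2.5** For $p\le3$ a convex relaxation already gives the optimal value. Consider Shor's relaxation [14], strengthened by the products $\alpha_i^Tx(1-\alpha_i^Tx)\ge0$:

$$
\min\ f(y)+\tfrac12\langle Q,Y\rangle\quad\text{s.t. }\ y\in F,\quad Y=Z-yy^T\succeq0,\quad \alpha_i^TZ\alpha_i\le\alpha_i^Ty\ \ \forall i .\tag{11}
$$

By (3) and (5) with $p=3$, its objective is at least $f^*+\sum_{i\in J}\lambda_i(v_i-v_i^2-\alpha_i^TY\alpha_i)\ge f^*$. Example 3.2 shows that this exactness fails for every $p>3$.

We next show that $p_c$ is best possible. Quasi-polynomial time means time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

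**Theorem 2.6** *Fix $p>p_c$. Suppose that an algorithm finds a global solution in quasi-polynomial time for every instance of (CQP) satisfying Assumption 2.1 at the power $p$. Then every problem in NP has a randomized quasi-polynomial algorithm.*

*This remains true for instances in which $X=[0,2]^n$, each inequality is an upper bound on one variable, and the solution is unique and satisfies strict complementarity and the second-order sufficiency condition.*

**Proof** By (8), $2r(\xi_p)>1$. Hence there is a dyadic rational $\delta$, slightly larger than $1/(p-1)$, and a rational $c\in(0,1)$ such that

$$
\delta<\tfrac12,\qquad(p-1)\delta>1+c,\qquad2r(1-\delta)\ge1+2c .\tag{12}
$$

All constants below depend only on $p$, and $\mathbb E$ denotes a uniform average.

*Step 1: encoding a formula.* Let $\Phi$ be a formula with at most three literals per clause and exactly one satisfying assignment. After adding variables fixed by unit clauses, we index its variables by $\{0,1\}^h$ with $h\ge2$. Choose a prime $\ell\in[h+2,2h+4]$ and put $V=\mathbb F_\ell^h$. Impose the following rules on maps $z:V\to\mathbb F_\ell$.

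- (R1) Each value on $\{0,1\}^h$ is 0 or 1, and each clause is satisfied.
- (R2) On each axis-parallel line, $z$ is affine.
- (R3) On each line, the values of $z$ sum to zero.

Each individual rule involves at most $\ell$ points. Rules (R1) and (R2) force $z$ to be the multilinear extension $z^*$ of the satisfying assignment. This map obeys (R3), because its degree on a line is at most $h\le\ell-2$.

Put $k=\lceil\ell^2\ln(3/c)\rceil\ge\ell$. For each nonempty $S\subseteq V$ with $|S|\le3k$, introduce one real variable for each map $S\to\mathbb F_\ell$, regarded as the mass of that map. Impose linear equations stating that:

- the masses for each $S$ sum to one;
- they are consistent under taking marginals;
- a map violating a rule supported in $S$ has mass zero.

For a tuple $T\in V^j$ with $j\le3k$ and a label $a\in\mathbb F_\ell^j$, let $x(T,a)$ be the mass of the event $z(T)=a$. This is a linear function of the variables. Call $a$ *wrong* if $a\ne z^*(T)$.

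Next take an indexed family $\mathcal A$ of subsets of $\mathbb F_\ell^{3k}$ such that any three distinct labels belong to a uniformly chosen $A\in\mathcal A$ independently, each with probability $\delta$. The standard construction is as follows. Embed the labels in the smallest field of characteristic two that is large enough to hold them and has a subset of density $\delta$. Take the preimages of that subset under all polynomials of degree at most two.

For each $j=(T,A)\in I:=V^{3k}\times\mathcal A$, add a variable $x_j$ and the equation $x_j=\sum_{a\in A}x(T,a)$.

Let $n$ be the total number of variables, and write all the equations as $Ex=e$. The entries of $E$ are $0,\pm1$, and $n=2^{O(h^3\log h)}$. The system can be constructed from $\Phi$ in time polynomial in $n$. Put

$$
P=\{x\ge0:Ex=e\}\subseteq[0,1]^n .
$$

Let $x^*\in P\cap\{0,1\}^n$ be given by the point masses at $z^*$.

For $d\in\ker E$ and $T\in V^{3k}$, define

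$$
s_T=\sum_{a\text{ wrong}}d(T,a)=-d(T,z^*(T)),\qquad w_T=\sum_{a\text{ wrong}}d(T,a)^2 .
$$

Fix $T$ and let $j=(T,A)$ with $A$ uniform. By independence,

$$
\mathbb E_A\,d_j^2=\delta(1-\delta)(s_T^2+w_T).\tag{13}
$$

The event $x_j^*=1$ means $z^*(T)\in A$ and has probability $\delta$. Conditionally on it,

$$
d_j\ \text{ has mean }-(1-\delta)s_T\ \text{ and variance }\ \delta(1-\delta)w_T .\tag{14}
$$

*Step 2: estimates on $P$.*

**Claim 2.4** *If $y=x^*+d\in P$, then $\mathbb E_Tw_T\le c\,\mathbb E_Ts_T^2$.*

We first show that, for $T\in V^j$ with $j<2k$ and a wrong label $a$,

$$
\mathbb E_{v\in V}\sum_{a'\in\mathbb F_\ell}y\big((T,v),(a,a')\big)^2\le(1-\ell^{-2})\,y(T,a)^2 .\tag{15}
$$

We may assume $y(T,a)>0$. Since $j+\ell\le3k$, conditioning on $z(T)=a$ gives consistent probability distributions on all sets of at most $\ell$ points, and these obey the rules. Let $\bar z(v)$ be a most likely value at $v$. Let $\phi(v)$ be the probability that $z(v)\ne\bar z(v)$.

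By (R3), the value at $v$ is determined by the other values on any line through $v$. The union bound gives

$$
\phi(v)\le\sum_{t\in\mathbb F_\ell\setminus\{0\}}\phi(v+tv')
$$

for $v'\ne0$, and this is trivial for $v'=0$. Averaging over $v'\in V$ yields $\phi(v)\le(\ell-1)\mathbb E\phi$.

Suppose that $\mathbb E\phi<\ell^{-2}$. Then $\phi<1/\ell$ everywhere. On the support of any rule, $z$ therefore agrees with $\bar z$ with positive probability. Thus $\bar z$ obeys every rule, and $\bar z=z^*$. This contradicts $\bar z(T)=a$. Hence $\mathbb E\phi\ge\ell^{-2}$. The squares of the conditional probabilities at $v$ sum to at most $1-\phi(v)$, so (15) follows.

Now split $T\in V^{3k}$ into parts $T_1,T_2,T_3$ of length $k$. A wrong label is wrong on at least one part. Using symmetry, then nonnegativity, and then (15) $k$ times, we get

$$
\begin{aligned}
\mathbb E\,w_T&\le3\,\mathbb E\sum_{a_1\text{ wrong}}\ \sum_{a_2,a_3}y\big(T,(a_1,a_2,a_3)\big)^2\\
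&\le3\,\mathbb E\sum_{a_1\text{ wrong}}\ \sum_{a_2}y\big((T_1,T_2),(a_1,a_2)\big)^2\\
&\le3(1-\ell^{-2})^k\,\mathbb E\sum_{a_1\text{ wrong}}y(T_1,a_1)^2 .
\end{aligned}
$$

Since $3(1-\ell^{-2})^k\le c$ and $\sum_{a_1\text{ wrong}}y(T_1,a_1)\le s_T$, the claim follows.

For $\nu\in[0,1]$ and $d\in[-1-\nu,2]^n$, define

$$
G_\nu(d)=\mathbb E_{j\in I}\Big[2(1+\nu)\,x_j^*\,\rho\Big(\frac{d_j}{1+\nu}\Big)-d_j^2\Big].
$$

**Claim 2.5** *If $x^*+d\in P$, then $G_0(d)\ge c_1\|d\|_\infty^2/n$, where $c_1=c\delta(1-\delta)$.*

Here $0\le s_T\le1$. Jensen's inequality with (14), followed by (7) and (12), gives

$$
\mathbb E_A[2x_j^*\rho(d_j)]\ge2\delta\rho(-(1-\delta)s_T)\ge2\delta(1-\delta)r(1-\delta)s_T^2\ge\delta(1-\delta)(1+2c)s_T^2 .
$$

By (13) and Claim 2.4, $G_0(d)\ge c_1\mathbb E s_T^2$. Every coordinate of $x^*+d$ is the probability of an event determined by some $T$, so $\|d\|_\infty\le\max_Ts_T$. There are at most $n$ tuples $T$, and the claim follows.

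*Step 3: the instance.* Put $\gamma=(1+c)/\delta$, which is less than $p-1$ by (12). By (7), there is a constant $\eta\in(0,1)$ such that

$$
2(1+\nu)\rho\big(t/(1+\nu)\big)\ge\gamma t^2\qquad\text{for }|t|\le\eta,\ \ 0\le\nu\le\eta .\tag{16}
$$

Since $\rho$ is continuously differentiable on $[-1,2]$, there is a constant $C$ such that

$$
|G_\nu(d)-G_0(\tilde d)|\le C(\nu+\|d-\tilde d\|_\infty)\tag{17}
$$

whenever both terms are defined. Put $K=(n+1)!$. Choose positive rationals $\nu$ and $M$, of encoding length polynomial in $n$, with

$$
K\nu\le\frac\eta2,\qquad2CK\nu<\frac{c_1\eta^2}{4n},\qquad M>\max\Big\{\frac4{\nu^2},\ \Big(p+\frac{2p^2}c\Big)K^2\Big\}.\tag{18}
$$

Consider the problem

$$
\begin{aligned}
\min\quad&f(x)=-\mathbb E_{j\in I}\,x_j^2+M\|Ex-e\|_2^2\\
\text{s.t.}\quad&\frac{x_j+\nu}{1+\nu}\le1\ \ (j\in I),\qquad x\in[-\nu,2-\nu]^n .
\end{aligned}\tag{19}
$$

In the variable $x+\nu\mathbf1$, and up to a constant in the objective, this is an instance of (CQP) with box $[0,2]^n$. Its data are computed without knowing $z^*$.

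The point $x^*$ is interior to the box and satisfies (3) with $\lambda_j=2(1+\nu)x_j^*/|I|$. These multipliers are strictly complementary. The left side of (4) is $G_\nu(d)+M\|Ed\|_2^2$.

**Claim 2.6** *If $d\ne0$ and $x^*+d\in[-\nu,2-\nu]^n$, then $G_\nu(d)+M\|Ed\|_2^2>0$.*

**Case 1** $\|d\|_\infty\le\eta$. By (16),

$$
G_\nu(d)\ge B(d):=\mathbb E_{j\in I}(\gamma x_j^*-1)d_j^2 .
$$

Write $|d|^2=\mathbb E_{j\in I}d_j^2$. By (13), $|\cdot|$ is a norm on $\ker E$. For $d'\in\ker E$, with $s_T$ and $w_T$ formed from $d'$, relations (13), (14) and $\delta<1/2$ give

$$
\mathbb E_{j\in I}\,\gamma x_j^*(d'_j)^2=(1+c)\,\mathbb E_T\big[(1-\delta)^2s_T^2+\delta(1-\delta)w_T\big]\ge(1+c)|d'|^2 .
$$

Thus $B(d')\ge c|d'|^2$. By Theorem 2.3(c), any $d$ can be written as $d'+d''$ with $Ed'=0$ and $\|d''\|_\infty\le K\|Ed\|_2$. Since $|\gamma x_j^*-1|\le p$,

$$
B(d)\ge c|d'|^2-2p|d'||d''|-p|d''|^2\ge\frac c2|d'|^2-\Big(p+\frac{2p^2}c\Big)K^2\|Ed\|_2^2 .
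$$

By (18), the quadratic form $B(d)+M\|Ed\|_2^2$ is positive definite on $\mathbb R^n$.

**Case 2** $\|Ed\|_2>\nu$. Then $M\|Ed\|_2^2>4$, whereas $G_\nu(d)\ge-4$.

**Case 3** $\|d\|_\infty>\eta$ and $\|Ed\|_2\le\nu$. The point $x^*+d$ violates each constraint of $P$ by at most $\nu$. By Theorem 2.3(c), there is $x^*+\tilde d\in P$ with $\|d-\tilde d\|_\infty\le K\nu\le\eta/2$. In particular, $\|\tilde d\|_\infty\ge\eta/2$. Claim 2.5, (17) and (18) give

$$
G_\nu(d)\ge\frac{c_1\eta^2}{4n}-2CK\nu>0 .
$$

This proves the claim.

By Lemma 2.2, problem (19) satisfies Assumption 2.1 at the power $p$. By (6) and Claim 2.6, $x^*$ is its only solution. If $d\ne0$ and $d_j=0$ whenever $\lambda_j>0$, then $\frac12d^TQd=B(d)+M\|Ed\|_2^2>0$. This is the second-order sufficiency condition.

The satisfying assignment of $\Phi$ can be read from $x^*$, and (19) is built in time quasi-polynomial in the length of $\Phi$. The supposed algorithm therefore solves uniquely satisfiable formulas in quasi-polynomial time. For an arbitrary formula, apply Theorem 2.3(d) polynomially many times, run this procedure with its time limit on each result, and check any assignment it returns. This decides SAT in randomized quasi-polynomial time. ∎

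## 3. Illustrative examples

The cut $\Lambda_y$ is the gradient cut when $\theta=1$ and the objective cut of (11) when $\theta=0$. The two examples below show why an intermediate value is used. Constants are added to the objectives for convenience.

**Example 3.1** Consider

$$
\min\ f(x)=\tfrac13(1+x-2x^2)\quad\text{s.t. }\ x\le1,\quad x\in X=[0,2].
$$

Here $L(x,\frac13,3)=\frac13x(1-x)^2\ge0$ on $X$. So Assumption 2.1 holds with $p=3$ and $x^*=1$. However, $f'(0)=1/3$, so $x=0$ is a strict local minimizer with value $1/3>f^*=0$. The gradient cut at $0$ removes the only global solution. In particular, the Minty condition of [1] fails.

**Example 3.2** Let $p>3$ and choose a rational $\beta\in(1,(p-1)/2)$. By (7), there is a rational $v_0\in(0,1)$ such that $\rho(t)\ge\beta t^2$ for $t\ge-v_0$. Put $\epsilon=v_0/(4\beta)$ and $v_i=1-x_i$, and consider

$$
\min\ f(x)=v_1+v_2+2\beta v_1v_2\quad\text{s.t. }\ x_1\le1,\ \ x_2\le1,\quad x\in X=[0,1+\epsilon]^2 .
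$$

Condition (3) holds with $x^*=(1,1)^T$ and $\lambda=(1,1)^T$. Condition (4) reads

$$
2\beta v_1v_2+\rho(-v_1)+\rho(-v_2)\ge0\qquad\text{on }[-\epsilon,1]^2 .
$$

If $v_1,v_2\le v_0$, the left side is at least $\beta(v_1+v_2)^2$. If, say, $v_1>v_0$, then $\rho(-v_1)\ge v_1^2/2\ge2\beta\epsilon v_1\ge-2\beta v_1v_2$. So Assumption 2.1 holds at the power $p$, and $f^*=0$.

For $t\in(0,1)$, the pair

$$
y=(1-t,1-t)^T,\qquad Y=t(1-t)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
$$

is feasible in (11). Its value is $2t(1-\beta+2\beta t)$, which is negative for small $t$. Thus (11) has a gap.

For $3<p\le p_c$, the direct sum of the two examples has both a nonglobal local minimizer and a gap in (11), and Theorem 2.4 applies to it.

## 4. Conclusions

An interior global saddle point of the partial $p$-th power Lagrangian makes (CQP) solvable in polynomial time when $p\le p_c\approx3.3075$. Unless NP has randomized quasi-polynomial algorithms, no larger power has this property.

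The lower bound uses a quasi-polynomial reduction. Its instances have exponentially large coefficients and solutions exponentially close to the boundary of the box. We leave open whether these features can be avoided, and in particular whether the assumption $\mathrm{NP}\ne\mathrm{RP}$ suffices. We also leave open the critical power for Li's Lagrangian, in which the objective is raised to the power $p$ as well.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[2] L. Babai, L. Fortnow and C. Lund, *Non-deterministic exponential time has two-prover interactive protocols*, Comput. Complexity 1 (1991), pp. 3–40.

[3] D. Beaver and J. Feigenbaum, *Hiding instances in multioracle queries*, Proc. STACS 1990, pp. 37–48.

[4] M. Bellare and P. Rogaway, *The complexity of approximating a nonlinear program*, Math. Program. 69 (1995), pp. 429–441.

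[5] A. Brieden, *Geometric optimization problems likely not contained in APX*, Discrete Comput. Geom. 28 (2002), pp. 201–209.

[6] S. Burer and Y. Ye, *Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs*, Math. Program. 181 (2020), pp. 1–17.

[7] M.V. Dolgopolik, *Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property*, J. Global Optim. 71 (2018), pp. 237–296.

[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[9] J.C.H. Lee and P. Valiant, *Optimizing star-convex functions*, Proc. FOCS 2016, pp. 603–614.

[10] D. Li, *Zero duality gap for a class of nonconvex optimization problems*, J. Optim. Theory Appl. 85 (1995), pp. 309–324.

[11] D. Li and X.L. Sun, *Existence of a saddle point in nonconvex constrained optimization*, J. Global Optim. 21 (2001), pp. 39–50.

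[12] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[13] H.D. Sherali and W.P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math. 3 (1990), pp. 411–430.

[14] N.Z. Shor, *Quadratic optimization problems*, Soviet J. Comput. Systems Sci. 25 (1987), pp. 1–11.

[15] L.G. Valiant and V.V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci. 47 (1986), pp. 85–93.

[16] S.A. Vavasis, *Quadratic programming is in NP*, Inform. Process. Lett. 36 (1990), pp. 73–77.

[17] C. Wang, Q. Liu and B. Qu, *Global saddle points of nonlinear augmented Lagrangian functions*, J. Global Optim. 68 (2017), pp. 125–146.

[18] H.X. Wu and H.Z. Luo, *A note on the existence of saddle points of p-th power Lagrangian for constrained nonconvex optimization*, Optimization 61 (2012), doi:10.1080/02331934.2011.564620.

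[19] Z.K. Xu, *Local saddle points and convexification for nonconvex optimization problems*, J. Optim. Theory Appl. 94 (1997), pp. 739–746.
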